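# Approximate Differential Privacy as Access to Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that publishes $\delta n$ randomly chosen records out of $n$ is $(0,\delta)$-differentially private. In the same way, any learner that uses $k$ public examples can be run as an approximately private learner with $\delta\approx k/n$. We ask whether a large $\delta$ provides anything beyond this implicit supply of public data.

Up to a quadratic change in sample size, it does not. Every $(\epsilon,\delta)$-differentially private algorithm on $n$ records can be simulated, from roughly $n^2$ records, by an algorithm that selects and publishes at most $\delta n$ of them in expectation and protects all the others with negligible $\delta$. Hence, for every statistical task, the optimal value of $\delta n$ equals the optimal number of examples that must be made public. We then characterize, up to a logarithmic factor, how many *random* public examples a learning problem needs: the answer is again $\delta n$, once the privacy failures of different individuals are required to behave independently. Without this requirement, a constant number of selected examples can be worth $\sqrt n$ random ones. Finally, agnostically learning classes of VC dimension $d$ to excess error $\alpha$ requires $\delta=\Omega(d/(\alpha n))$ in the worst case, and this is tight.

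## 1 Introduction

This work compares two ways of relaxing differential privacy (DP). The first is *semi-private learning*, proposed by Beimel, Nissim and Stemmer [BNS13], in which the learner receives a few public examples along with its private sample. Alon, Bassily and Moran [ABM19] showed that about $d/\alpha$ public examples suffice for every class of VC dimension $d$, and that $\Omega(1/\alpha)$ are needed when the Littlestone dimension is infinite. The second relaxation keeps all examples private but allows the additive parameter $\delta$ to be large.

There are three reasons to compare them. First, one direction is immediate. If we declare $k$ random examples out of $n$ to be public and run a semi-private learner, the result is DP with $\delta\approx k/n$. Any lower bound for large $\delta$ is therefore a lower bound on public data, and it is natural to ask for a converse.

Second, [ABM19] proved their dichotomy for public sample complexity only under pure privacy, and remarked that they knew no way to scale $\delta$ down. This is now possible when $\delta$ starts well below $1/n$ (see "Related Work"). Above $1/n$ it is impossible in general, since thresholds become learnable there. One would like to know exactly what the obstruction is.

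Third, the question concerns the meaning of approximate DP itself. The usual argument for taking $\delta\ll1/n$ is the "name and shame" algorithm, which publishes each record with probability $\delta$ (see [DR14, Section 2.3]). But this is only one example. The definition constrains each pair of neighboring datasets separately, and it does not say that a given execution has any identifiable set of victims. It is conceivable that a large $\delta$ allows leakage that cannot be attributed to a few individuals.

We show that name and shame accounts for all of it. To state this, we call an algorithm *adaptively semi-private with public budget $k$* if it chooses which of its $N$ examples become public, chooses each with probability at most $k/N$, and satisfies DP for every example that it does not choose. The guarantee covers the entire output, including the list of chosen examples (Definition 2.3).

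### Main Results

1. **A structure theorem for approximate privacy.** Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm on $n$ examples. For any $\epsilon',\delta'$, there is an $(\epsilon',\delta')$-adaptively semi-private algorithm with public budget $\delta n$ that reproduces, on every dataset, the output distribution of $\mathcal A$ on a random subsample, up to a small error in total variation. It uses (roughly) $e^{\epsilon}n^2\log(1/\delta')/\epsilon'$ examples, whatever the domain and range of $\mathcal A$ (Theorem 3.1).

   No constant is lost in the budget. For every statistical task, the infimum of $\delta n$ over DP algorithms *equals* the infimum of the public budget (Corollary 3.5).

2. **A characterization of public sample complexity.** Say that a DP algorithm has *independent failures* if privacy fails simultaneously for $s$ given individuals with probability at most $\delta^s$ (Definition 2.5). For every learning problem with bounded loss, such a learner with $\delta n=k\ge1$ yields a semi-private learner in the sense of [ABM19] with $O(k\log 2k)$ i.i.d. public examples. Conversely, $m$ i.i.d. public examples yield such a learner with $\delta n=m+1$ (Theorem 4.1).

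3. **Lower bounds.** Independence cannot be dropped: some learning problems are solvable with $\delta=20/n$ but need $\Omega(\sqrt n)$ i.i.d. public examples (Theorem 5.2). For worst-case VC classes there is no such gap. Learning halfspaces or orthants in dimension $d$ requires $\delta n=\Omega(d/\alpha)$ for every $n$ and every finite $\epsilon$, which matches the number of i.i.d. public examples that suffice (Theorem 5.1).

Our transformations are information-theoretic, and we make no claim about their running time. We do not know whether the quadratic overhead is necessary. We also leave open whether selected and random public examples are equivalent, up to a universal constant, for every binary hypothesis class.

### Techniques

**Upper bounds.** The obvious approach is to run $\mathcal A$ and list everyone whose privacy loss turned out to be large. This list is short, but it is a new function of the data and may compromise people who are not on it. Listing those people as well creates the same problem again.

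We resolve this circularity with a convex program. For each output, we encode the square roots of the probabilities of all possible lists as a single vector, defined as the maximizer of a strongly concave function. Strong concavity bounds how far the vector moves when one individual is deleted. The program is designed so that the main term of this bound is *exactly* the movement on lists that name the individual. Cancelling this term shows that all other lists barely move (Lemma 3.2). A truncation step then makes the remaining leakage negligible.

When failures are independent, the distribution of the list is essentially *spread*. By the theorem of Frankston, Kahn, Narayanan and Park [FKNP21], a slightly larger random set then contains a usable list with constant probability.

**Lower bounds.** For VC classes we combine the dilution argument of [ABM19] with a direct-sum argument and the impossibility of privately learning thresholds [ALMM19]. The separation between selected and random examples is a birthday argument.

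### Related Work

Hopkins et al. [HKLM24] removed the logarithm from the upper bound of [ABM19], obtaining $O(d/\alpha)$ public examples. Hopkins, Impagliazzo and Ye [HIY25] proved a matching bound on i.i.d. public examples for products of thresholds. Our proof of Theorem 5.1 follows their direct-sum strategy (see also [BNSV15]), applied to $\delta$ instead of the public sample size.

Wang, Lei and Fienberg [WLF16] observed that subsampling makes every learnable problem privately learnable once $\delta$ is large enough. Bun et al. [BGH+23] showed, through replicability, that a sufficiently small inverse-polynomial $\delta$ can be reduced at a nearly quadratic cost, for tasks with finitely many outputs. For PAC learning, Dharangutte and Sanyal [DS26] extended the lower bound for thresholds to $\delta\le c/n$ for a small constant $c$. Sharp sample complexity characterizations, based on deletion arguments, are known for $\delta=n^{-2}$ [DS27] and for $\delta=n^{-p}$ with $p>1$ [YDL27]. These reductions and bounds concern the case $\delta n\ll1$, in which our list is usually empty. Our contribution is the range $\delta n\gtrsim1$, for which we know of no earlier structural result.

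Letting the algorithm choose its unprotected examples is an idea of Livni, Moran, Nissim and Pabbaraju [LMNP24], who call it *counterfactual credit attribution*. Definition 2.3 is a version of their notion for replacement of a record, with a cap on each individual's chance of being credited. Theorem 3.1 shows that this notion can simulate every approximately private algorithm.

Several tools come from elsewhere. The convex program is a form of symmetric matrix scaling [Sin64], and a related variational description appears in entropic optimal transport [FSV+19]. Fixing a few coordinates so that the rest become spread is the idea behind density-restoring partitions [GPW17] and recent sunflower bounds [ALWZ21]. Here the decomposition must also be stable under changes of the input. Our truncation uses the linear programs developed for node privacy [KNRS13], maximized over the truncation level in the spirit of [DFY+22].

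## 2 Preliminaries

### Notation

We write $[N]=\{1,\dots,N\}$ and $(a)_+=\max(a,0)$, and abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ as $S+j$ and $S-j$. A *$q$-random subset* contains each element independently with probability $q$. We write $\mathsf{negl}(N)$ for a function that is $o(N^{-c})$ for every $c$. For a function $w$ on sets, $w^{-j}$ denotes the function that agrees with $w$ on sets avoiding $j$ and vanishes on sets containing $j$. For a nonnegative function $G$ and a set $O$ of its arguments, $G(O)$ is the sum of $G$ over $O$.

Examples come from a domain $\mathcal Z$ and outputs from a set $\mathcal Y$. Two datasets are *$j$-neighbors* if they agree outside entry $j$. We write the proofs for countable $\mathcal Y$; Remark 3.7 covers general output spaces.

A *statistical task* consists of a family of distributions $\mathcal D$ over $\mathcal Z$, each with a set of acceptable outputs. The *failure probability* of an algorithm is the supremum, over the family, of its probability of giving an unacceptable output on an i.i.d. sample.

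A *learning problem* is given by a family of distributions, a loss $\ell:\mathcal Y\times\mathcal Z\to[0,1]$ and a benchmark $\mathsf{opt}(\mathcal D)$. An *$(\alpha,\beta)$-learner* outputs, with probability at least $1-\beta$, some $y$ with $\mathbb E_{z\sim\mathcal D}\,\ell(y,z)\le\mathsf{opt}(\mathcal D)+\alpha$. Agnostic learning of a class $\mathcal H$ is the case of the zero-one loss, all distributions, and the least error in $\mathcal H$ as benchmark.

### Definitions

**Definition 2.1 (Differential privacy [DMNS06, DKM+06]).** An algorithm $\mathcal A$ on $\mathcal Z^n$ is $(\epsilon,\delta)$-DP if for every $j$, all $j$-neighbors $x,x'$ and every event $O$,
$$\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(x')\in O]+\delta .$$

**Definition 2.2 (Semi-private algorithm [BNS13, ABM19]).** An algorithm that takes a private sample of size $n_{\sf priv}$ and a public sample of size $n_{\sf pub}$ is $(\epsilon,\delta)$-semi-private if it is $(\epsilon,\delta)$-DP in the private sample for each value of the public sample. Its accuracy is measured with both samples drawn i.i.d. from the same distribution.

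**Definition 2.3 (Adaptively semi-private algorithm; cf. [LMNP24]).** Let $\mathcal B$ take $x\in\mathcal Z^N$ and output a pair $(I,y)$, where $I\subseteq[N]$ is called the *list* and $y\in\mathcal Y\cup\{\bot\}$. It is $(\epsilon,\delta)$-adaptively semi-private with public budget $k$ if:

1. For every $x$ and $j$, $\Pr[j\in I]\le k/N$.
2. For every $j$, all $j$-neighbors $x,x'$, and every set $O$ of pairs whose lists avoid $j$,
$$\Pr[\mathcal B(x)\in O]\le e^\epsilon\Pr[\mathcal B(x')\in O]+\delta .$$

The first condition gives $\mathbb E|I|\le k$. The second remains true if the listed examples are appended to the output, so they may be published in full.

**Fact 2.4.** *An algorithm as in Definition 2.3 is $(\epsilon,\delta+k/N)$-DP. An $(\epsilon,\delta)$-semi-private algorithm, run with $n_{\sf pub}$ uniformly random positions listed and used as its public sample, is $(\epsilon,\delta)$-adaptively semi-private with budget $n_{\sf pub}$.*

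For the first statement, split an event according to whether $j\in I$. For the second, condition on the random positions.

**Definition 2.5 (Independent failures).** An algorithm $\mathcal A$ on $\mathcal Z^n$ is $(\epsilon,\delta)$-DP *with $g$-wise independent failures* if for every $x$, every $J\subseteq[n]$ with $1\le|J|\le g$, every choice of $j$-neighbors $x^j$ of $x$ for $j\in J$, and every event $O$,
$$\Pr[\mathcal A(x)\in O]\le e^\epsilon\sum_{j\in J}\Pr[\mathcal A(x^j)\in O]+\delta^{|J|}.$$

For $g=1$ this is ordinary DP. In general, an event that requires the true data of every member of $J$ has probability at most $\delta^{|J|}$.

We will use the following standard consequence of [FKNP21, Theorem 1.1].

**Lemma 2.6 (Spread lemma).** *There is a constant $K_0$ with the following property. Let $g\ge2$, and let $I$ be a random subset of $[N]$ of size at most $g$ such that $\Pr[J\subseteq I]\le\kappa^{|J|}$ for all $J$. If $q=K_0\kappa\ln g\le1$, then with probability at least $1/2$ a $q$-random subset of $[N]$ contains a set in the support of $I$.*

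## 3 Upper Bound

This section shows that $\delta$ can always be exchanged for $\delta n$ public examples.

**Theorem 3.1 (Structure theorem).** *There is an absolute constant $c$ such that the following holds. Let $\mathcal A:\mathcal Z^n\to\mathcal Y$ be $(\epsilon,\delta)$-DP with $\epsilon\ge0$ and $0<\delta\le1$. Let $\eta,\epsilon',\delta'\in(0,1/2)$ and*
$$N\ \ge\ c\,e^{\epsilon}\,\frac{(n+\log(1/\eta))^2}{\eta^3\,\epsilon'}\,\log\frac1{\eta\epsilon'\delta'} .$$
*Then there is an $(\epsilon',\delta')$-adaptively semi-private algorithm $\mathcal B$ on $\mathcal Z^N$ with public budget $\delta n$ such that, for every $x\in\mathcal Z^N$, the output $y$ of $\mathcal B(x)$ is within total variation distance $\eta$ of $\mathcal A(x_{i_1},\dots,x_{i_n})$, where $i_1,\dots,i_n$ are uniformly random distinct indices.*

In particular, on i.i.d. data the two algorithms have the same output distribution up to $\eta$.

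**Proof overview.** We subsample twice, taking $S\subseteq U\subseteq[N]$, and run $\mathcal A$ on $S$. Inside $U$, the *listing lemma* (Lemma 3.2) attaches a list $I\subseteq S$ to the output $y$. The list contains few people other than those whose privacy failed. Apart from a small total mass, deleting an unlisted person from $U$ reduces the probability of $(I,y)$ by a factor of at most two. Consequently, when that probability is averaged over $U$, sets containing any one unlisted person contribute little of it. The *trimming lemma* (Lemma 3.3) removes the exceptional mass in a way that is itself private.

**Setup.** We may assume that $\mathcal A$ is symmetric, because shuffling its input preserves Definitions 2.1 and 2.5 and the distribution to be simulated. Fix $z_0\in\mathcal Z$. Given $x\in\mathcal Z^N$ and $S\subseteq[N]$, let $A_S$ be the output distribution of $\mathcal A$ on the examples indexed by a uniformly random subset of $S$ of size $\min(n,|S|)$, padded to length $n$ with copies of $z_0$. It depends only on the examples indexed by $S$.

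The construction has parameters $C\ge e^\epsilon$ and $\gamma,\epsilon_0,\delta_0\in(0,1)$. Put
$$k=\delta n,\quad \theta=\frac k\gamma,\quad \mu=2n+8\ln\frac1\gamma,\quad R=\frac{3+2\ln(1/\delta_0)}{\epsilon_0},\quad \rho=\frac1{4R+1},\quad p=\frac{\mu}{\rho N},$$
and assume that
$$N\ge \frac{2C\mu^2}{\rho\gamma^2}.\tag{1}$$
Then $p\le\gamma^2/(2C\mu)\le1/2$.

> **Algorithm 1: the simulator $\mathcal B$.** Input: $x\in\mathcal Z^N$.
>
> 1. For $U\subseteq[N]$, $y\in\mathcal Y$ and $S\subseteq U$, let $\pi_{U,y}(S)=p^{|S|}(1-p)^{|U|-|S|}A_S(y)$.
> 2. For $I\subseteq U$, let $F_U(I,y)=F^{\pi_{U,y}}(I)$, as given by Lemma 3.2.
> 3. For each $(I,y)$ and $T\subseteq[N]\setminus I$, let $w_{I,y}(T)=\rho^{|I\cup T|}(1-\rho)^{N-|I\cup T|}F_{I\cup T}(I,y)$.
> 4. Let $G_x(I,y)=\mathsf{trim}(w_{I,y})$, as given by Lemma 3.3 with $V=[N]\setminus I$.
> 5. Output $(I,y)$ with probability $(1-\gamma)G_x(I,y)$, and $(\emptyset,\bot)$ with the remaining probability.

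The analysis rests on three lemmas. The first is the heart of the proof.

**Lemma 3.2 (Listing lemma).** *Fix $\theta>0$. To every finite set $U$ and every $\pi:2^U\to[0,\infty)$ one can assign nonnegative numbers $\Gamma^\pi(S,I)$, which vanish unless $I\subseteq S$, such that $\sum_I\Gamma^\pi(S,I)=\pi(S)$. They scale linearly when $\pi$ is multiplied by a positive constant, and do not change when $\pi$ is extended by zero to a larger ground set. Writing $F^\pi(I)=\sum_S\Gamma^\pi(S,I)$, the following hold for every $j\in U$.*

*(a) We have*
$$\sum_{I\not\ni j}\Big(F^\pi(I)-2F^{\pi^{-j}}(I)\Big)_+\le\frac2\theta\sum_{I\ni j}F^\pi(I).$$

*(b) If $\lambda\ge0$ and $a(S)\ge0$ satisfy $a(S)\pi(S)\le\lambda\,\pi(S-j)$ for all $S\ni j$, then*
$$\sum_{S\ni j}\ \sum_{I\ni j}a(S)\,\Gamma^\pi(S,I)\le\theta\lambda\sum_{S\ni j}\pi(S).$$

*Proof.* For $S\subseteq U$, define a vector $\chi_S$, indexed by the subsets of $U$, by
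$$\chi_S(I)=\theta^{|I|/2}\,\mathbf 1[I\subseteq S].$$
Consider the function
$$\Phi\ \longmapsto\ \sum_{S:\pi(S)>0}\pi(S)\ln\langle\Phi,\chi_S\rangle-\tfrac12\|\Phi\|_2^2$$
on the open convex set where the logarithms are defined. This set contains $\chi_\emptyset$. The function is strictly concave and tends to $-\infty$ at the boundary and at infinity, so it has a unique critical point $\Phi$. With $\omega(S)=\langle\Phi,\chi_S\rangle$, this point is characterized by
$$\Phi=\sum_{S:\pi(S)>0}\frac{\pi(S)}{\omega(S)}\,\chi_S.\tag{2}$$

If $\pi=0$, then $\Phi=0$, and we take $\Gamma^\pi=0$. Otherwise (2) shows that $\Phi\ge0$ and $\Phi(\emptyset)>0$. Hence $\omega$ is positive on all sets and nondecreasing under inclusion. Let
$$\nu(S)=\frac{\pi(S)}{\omega(S)},\qquad \nu[I]=\sum_{S\supseteq I}\nu(S).$$
Then (2) reads $\Phi(I)=\theta^{|I|/2}\nu[I]$. Define
$$\Gamma^\pi(S,I)=\nu(S)\,\chi_S(I)\,\Phi(I)=\theta^{|I|}\,\nu(S)\,\nu[I]\,\mathbf 1[I\subseteq S].$$
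Summing over $I$ gives $\nu(S)\omega(S)=\pi(S)$. Summing over $S$ gives $F^\pi(I)=\Phi(I)^2$. By uniqueness in (2), multiplying $\pi$ by $t>0$ multiplies $\Phi$ and $\nu$ by $\sqrt t$, and extending $\pi$ by zero extends them by zero. This proves the statements that precede (a).

(a) Let $\Phi'$ and $\omega'$ correspond to $\pi^{-j}$, and put $\Lambda=\sum_{S\ni j}\nu(S)\chi_S$. Subtracting the two instances of (2),
$$\Phi-\Phi'-\Lambda=\sum_{S\not\ni j,\ \pi(S)>0}\pi(S)\Big(\frac1{\omega(S)}-\frac1{\omega'(S)}\Big)\chi_S .$$
Take the inner product with $\Phi-\Phi'$. Since $\langle\chi_S,\Phi-\Phi'\rangle=\omega(S)-\omega'(S)$, every term on the right becomes nonpositive. Therefore $\|\Phi-\Phi'\|^2\le\langle\Lambda,\Phi-\Phi'\rangle$, and by Cauchy–Schwarz,
$$\|\Phi-\Phi'\|^2\le\|\Lambda\|^2.\tag{3}$$
If $j\in I$, then $\Phi'(I)=0$ and $\Lambda(I)=\Phi(I)$. These coordinates contribute the same amount to both sides of (3). If $j\notin I$, then $\Lambda(I)=\theta^{|I|/2}\nu[I+j]=\theta^{-1/2}\Phi(I+j)$. After cancelling, (3) becomes
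$$\sum_{I\not\ni j}\big(\Phi(I)-\Phi'(I)\big)^2\le\frac1\theta\sum_{I\ni j}\Phi(I)^2 .$$
The inequality $u^2-2v^2\le2(u-v)^2$ now gives (a).

(b) Since $\omega(S)\ge\omega(S-j)$, the hypothesis implies $a(S)\nu(S)\le\lambda\nu(S-j)$. Thus $\sum_{S\supseteq I+j}a(S)\nu(S)\le\lambda\,\nu[I]$ whenever $j\notin I$. The left side of (b) equals
$$\sum_{I\not\ni j}\theta^{|I|+1}\nu[I+j]\sum_{S\supseteq I+j}a(S)\nu(S)\ \le\ \theta\lambda\sum_{I\not\ni j}\theta^{|I|}\nu[I]\,\nu[I+j]\ =\ \theta\lambda\sum_{S\ni j}\sum_{I\not\ni j}\Gamma^\pi(S,I).$$
The last expression is at most $\theta\lambda\sum_{S\ni j}\pi(S)$. ∎

**Lemma 3.3 (Trimming lemma).** *Let $V$ be finite, and let $\epsilon_0,\delta_0,R$ be as above. To every $w:2^V\to[0,\infty)$, with total mass $f=\sum_Tw(T)$, one can assign $\mathsf{trim}(w)\in[0,f]$ such that:*

*(a) $\mathsf{trim}(w^{-j})\le\mathsf{trim}(w)\le e^{\epsilon_0}\,\mathsf{trim}(w^{-j})+\delta_0f$ for every $j\in V$.*

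*(b) $\mathsf{trim}(w)\ge f-2b(w)$, where $b(w)=\sum_T\sum_{j\in T}\big(w(T)-\frac{1}{2R}w(T-j)\big)_+$.*

*Proof.* For $t>0$, let $v_w(t)$ be the largest total mass of a function $0\le w'\le w$ that satisfies $\sum_{T\ni j}w'(T)\le t$ for all $j\in V$. Removing the sets that contain $j$ from a feasible $w'$ costs at most $t$, so
$$v_{w^{-j}}(t)\le v_w(t)\le v_{w^{-j}}(t)+t.\tag{4}$$
Define
$$\Psi(s)=s\cdot\min\{1,e^{\epsilon_0(s-R)/2}\},\qquad \mathsf{trim}(w)=\sup_{t>0}\ t\,\Psi\big(v_w(t)/t\big).$$
The function $\Psi$ is nondecreasing on $[0,\infty)$ and $\Psi(s)\le s$. This gives $\mathsf{trim}(w)\le f$ and the first inequality in (a).

If $s\ge3/\epsilon_0$, then $s/(s-1)\le1+\epsilon_0/2$, and so $\Psi(s)\le e^{\epsilon_0}\Psi(s-1)$. If $s<3/\epsilon_0$, then $\Psi(s)\le\delta_0s$ by the choice of $R$. Applying these bounds to $s=v_w(t)/t$ and using (4) gives the second inequality in (a).

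For (b), we may assume $f>0$ and $b(w)\le f/2$. Take $t=f/(2R)$ and
$$w'(T)=\min\Big\{w(T),\ \min_{j\in T}\frac{w(T-j)}{2R}\Big\}.$$
This function is feasible and has mass at least $f-b(w)\ge Rt$. As $\Psi(s)=s$ for $s\ge R$, we get $\mathsf{trim}(w)\ge v_w(t)\ge f-b(w)$. ∎

We compare $\mathcal B$ with the following *reference experiment*. Draw a $\rho$-random set $U\subseteq[N]$. Then draw $(S,I,y)$ with probability $\Gamma^{\pi_{U,y}}(S,I)$. By Lemma 3.2, $S$ is a $p$-random subset of $U$, hence a $(\mu/N)$-random subset of $[N]$, and given $S$ we have $y\sim A_S$. Finally, draw an independent uniform $u\in[0,1]$ and define the set of *exposed* individuals,
$$E=\{j\in S:\ u\,A_S(y)>C\,A_{S-j}(y)\}.$$
Let $F_x$ be the distribution of $(I,y)$. Observe that $F_x(I,y)$ is the total mass of $w_{I,y}$.

**Lemma 3.4.** *Assume (1). For every $x\in\mathcal Z^N$ and $j\in[N]$:*

*(a) In the reference experiment, $y$ is within total variation distance $\gamma$ of the output of $\mathcal A$ on a uniformly random subsample of size $n$.*

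*(b) $\Pr[j\in I\setminus E]\le\gamma k/N$.*

*(c) $\Pr[j\in E]\le k/N$. If $\mathcal A$ has $g$-wise independent failures and $C\ge ge^\epsilon$, then $\Pr[J\subseteq E]\le(k/N)^{|J|}$ whenever $|J|\le g$.*

*(d) $G_x\le F_x$ pointwise, and $\sum_{I,y}\big(F_x(I,y)-G_x(I,y)\big)\le8\gamma$.*

*(e) If $x'$ is a $j$-neighbor of $x$ and all lists in $O$ avoid $j$, then $G_x(O)\le e^{\epsilon_0}G_{x'}(O)+\delta_0$.*

*Proof.* (a) By the Chernoff bound, $\Pr[|S|<n]\le e^{-\mu/8}\le\gamma$. Conditioned on $|S|\ge n$, the subsample given to $\mathcal A$ is uniform.

(b) Fix $U\ni j$ and $y$. Given $(S,I)$ with $j\in S$, the probability that $j\notin E$ is $a(S)=\min\{1,CA_{S-j}(y)/A_S(y)\}$, where we take $a(S)=1$ if $A_S(y)=0$. These numbers satisfy the hypothesis of Lemma 3.2(b) for $\pi_{U,y}$, with $\lambda=Cp/(1-p)\le\gamma^2/\mu$. Summing over $y$ and averaging over $U$,
$$\Pr[j\in I\setminus E]\le\theta\lambda\Pr[j\in S]\le\frac k\gamma\cdot\frac{\gamma^2}\mu\cdot\frac\mu N=\frac{\gamma k}N .$$

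(c) The first statement is the case $g=1$ of the second. Let $1\le|J|\le g$. For $S\supseteq J$,
$$\Pr[J\subseteq E\mid S]=\sum_y\Big(A_S(y)-C\max_{j\in J}A_{S-j}(y)\Big)_+\le\sum_y\Big(A_S(y)-e^\epsilon\sum_{j\in J}A_{S-j}(y)\Big)_+ .\tag{5}$$
Couple the subsamples by ordering $[N]$ at random and using, for each set $S'$, the set $K(S')$ of its first $\min(n,|S'|)$ elements. The last expression in (5) is convex in the distributions, so it suffices to bound it for each ordering and then average.

If some $j\in J$ lies outside $K(S)$, then $K(S-j)=K(S)$ and the expression is zero. Otherwise, for each $j\in J$, the padded input for $S-j$ is, up to order, the input for $S$ with the entry of $j$ replaced. Definition 2.5 then bounds the expression by $\delta^{|J|}$. Hence $\Pr[J\subseteq E]\le\delta^{|J|}\Pr[J\subseteq K(S)]$. The random set $K(S)$ has at most $n$ elements and a permutation-invariant distribution, so $\Pr[J\subseteq K(S)]\le(n/N)^{|J|}$.

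(d) The pointwise bound is part of Lemma 3.3. By (b) and (c), $\mathbb E|I|\le2k$. Since $(1-\rho)/\rho=4R$,
$$\sum_{I,y}b(w_{I,y})=\mathbb E_U\sum_y\sum_{j\in U}\ \sum_{I\subseteq U-j}\big(F_U(I,y)-2F_{U-j}(I,y)\big)_+ .$$
We have $\pi_{U,y}^{-j}=(1-p)\,\pi_{U-j,y}$, and therefore $F_{U-j}(I,y)\ge F^{\pi_{U,y}^{-j}}(I)$. By Lemma 3.2(a), the sum above is at most $(2/\theta)\,\mathbb E|I|\le4\gamma$. Now apply Lemma 3.3(b).

(e) The numbers $F_U(I,y)$ depend only on the examples indexed by $U$. So for $j\notin I$, the function $w_{I,y}^{-j}$ is the same for $x$ and $x'$. Lemma 3.3(a) gives
$$G_x(I,y)\le e^{\epsilon_0}\,\mathsf{trim}(w_{I,y}^{-j})+\delta_0F_x(I,y)\le e^{\epsilon_0}G_{x'}(I,y)+\delta_0F_x(I,y).$$
Sum this over $O$. ∎

### Proof of the Upper Bound (Theorem 3.1)

Take $C=e^\epsilon$, $\gamma=\eta/10$, $\epsilon_0=\gamma\epsilon'/4$ and $\delta_0=\epsilon_0\delta'$. For a suitable $c$, the assumption on $N$ implies (1). Since $G_x\le F_x$, Algorithm 1 is well defined, and it outputs $\bot$ with probability at least $\gamma$.

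*Accuracy.* By Lemma 3.4(d), the distribution of $\mathcal B(x)$ is obtained from $F_x$ by moving mass at most $9\gamma$ to $(\emptyset,\bot)$. With Lemma 3.4(a), the total error is at most $10\gamma=\eta$.

*Budget.* By parts (b), (c) and (d), $\mathcal B$ lists $j$ with probability at most $(1-\gamma)(1+\gamma)k/N\le k/N$.

*Privacy.* Let $x,x'$ be $j$-neighbors. Lemma 3.4(e) gives the required inequality, with parameters $(\epsilon_0,\delta_0)$, for sets of outputs that exclude $(\emptyset,\bot)$. It remains to compare the probabilities $P_x$ and $P_{x'}$ of that output. Apply Lemma 3.4(e), with $x$ and $x'$ exchanged, to all pairs whose lists avoid $j$, and use the budget for the other pairs. This gives
$$P_x-P_{x'}\le(e^{\epsilon_0}-1)+\delta_0+k/N .$$
By (1), $k/N\le n/N\le\rho\le\epsilon_0$. The right side is therefore at most $4\epsilon_0=\gamma\epsilon'\le\epsilon'P_{x'}$. Thus $P_x\le e^{\epsilon'}P_{x'}$, and Definition 2.3 holds with parameters $(\epsilon',\delta')$. ∎

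**Corollary 3.5 (Exact exchange rate).** *For every statistical task and every $\beta\in(0,1)$, the following two quantities are equal:*

1. *the infimum of $\delta n$ over all $n$, $\delta$, and all $(1,\delta)$-DP algorithms on $n$ examples with failure probability less than $\beta$;*
2. *the infimum of those $k$ for which, for all large $N$, there is a $(0.1,\mathsf{negl}(N))$-adaptively semi-private algorithm on $N$ examples with public budget $k$ and failure probability less than $\beta$.*

*Proof.* Given an algorithm as in item 1, apply Theorem 3.1 with $\epsilon'=0.1$, $\delta'=e^{-\sqrt N}$, and $\eta$ smaller than the slack in its failure probability. If $\delta=0$, use an arbitrarily small positive $\delta$. Conversely, by Fact 2.4, the algorithms in item 2 are DP with $\delta N=k+o(1)$. ∎

When $\delta n$ is small, the list can be discarded. We record this case for use in Section 5.

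**Corollary 3.6.** *Under the assumptions of Theorem 3.1, with a larger constant $c$, there is an $(\epsilon',\delta')$-DP algorithm on $\mathcal Z^N$ that simulates $\mathcal A$ in the same sense up to total variation distance $\delta n+2\eta$.*

*Proof.* Construct $\mathcal B$ with $\epsilon'/2$ in place of $\epsilon'$. With probability $\eta$, output $\bot$. Otherwise run $\mathcal B$, and output $y$ if $I=\emptyset$ and $\bot$ if not. Accuracy follows from $\Pr[I\ne\emptyset]\le\delta n$. Events that exclude $\bot$ are covered by Definition 2.3. Events that include $\bot$ have probability at least $\eta$ on every input. For these, the extra term $\delta n/N\le\eta\epsilon'/2$ in Fact 2.4 is absorbed by raising the multiplier from $e^{\epsilon'/2}$ to $e^{\epsilon'}$. ∎

**Remark 3.7.** Each step above acts separately for each $y$ on the finitely many numbers $A_S(y)$, through a Borel map that is positively homogeneous of degree one. For a standard Borel output space, read these numbers as densities with respect to a common dominating measure, and read sums over $y$ as integrals. By homogeneity, the resulting algorithm does not depend on the dominating measure, and the proofs are unchanged.

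## 4 Upper Bound with Random Public Examples

We now turn to the model of [ABM19], where the learner has no say in which examples are public.

**Theorem 4.1 (Public sample complexity and independent failures).** *Fix a learning problem and $\alpha>0$.*

1. *Let $k\ge1$. Suppose that, for some $n\ge k$ and some finite $\epsilon$, there is an $(\alpha,\frac1{10})$-learner on $n$ examples that is $(\epsilon,k/n)$-DP with $\lceil6k\rceil$-wise independent failures. Then for all $\xi,\beta,\epsilon'\in(0,1)$ and all large $n_{\sf priv}$, there is an $(\epsilon',\mathsf{negl}(n_{\sf priv}))$-semi-private $(\alpha+\xi,\beta)$-learner with*
$$n_{\sf pub}=O\big(k\log(2k)\log(2/\beta)\big),$$
*where the implied constant is absolute.*

2. *Suppose that for all large $n_{\sf priv}$ there is an $(\epsilon,\mathsf{negl}(n_{\sf priv}))$-semi-private $(\alpha,\frac1{10})$-learner with $m$ public examples. Then for every $g$ and all large $n$, there is an $(\alpha,\frac1{10})$-learner on $n$ examples that is $(\epsilon,(m+1)/n)$-DP with $g$-wise independent failures.*

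**Proof overview.** We place the public examples at a random set $W$ of positions in a large dataset. For each list $I\subseteq W$, sampling $y$ from a normalized version of $G_x(I,\cdot)$ is private with respect to all positions outside $W$. Lemma 3.4(c) and the spread lemma show that some such list is likely to produce a good hypothesis. We try all of them and choose among the results using fresh private data.

### Proof of Theorem 4.1

**Part 1.** Let $g=\lceil6k\rceil$ and $m_0=\lceil8K_0k\ln g\rceil$. For large $N$, put $t=(N+1)^{-g}$ and $\sigma=e^{-\sqrt N}$. Use the construction of Section 3 with
$$C=ge^\epsilon,\qquad\gamma=\frac1{100k},\qquad\epsilon_0=\frac{\epsilon'}{2^{m_0+1}},\qquad\delta_0=t\sigma .$$
As $N$ grows, $R=O(\sqrt N)$. So for large $N$, condition (1) holds, $\sigma\le\epsilon_0$, and $q:=2K_0k\ln g/N\le1$.

One *round* of the learner proceeds as follows. Draw a $q$-random set $W\subseteq[N]$, and end the round if $|W|>m_0$. Otherwise, form $x\in\mathcal Z^N$ with public examples at the positions in $W$ and private examples elsewhere. Independently for each $I\subseteq W$, draw a *candidate*, which equals $y$ with probability
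$$Q_{x,I}(y)=\frac{G_x(I,y)}{2\,(G_x(I,\mathcal Y)+t)}$$
and equals $\bot$ with the remaining probability.

**Claim 4.2 (Privacy of a round).** *A round is $(\epsilon',2^{m_0}\sigma)$-DP in its private examples.*

Fix $W$ and $I\subseteq W$, and let $x,x'$ be $j$-neighbors with $j\notin W$. By Lemma 3.4(e) and $\sigma\le\epsilon_0$, the denominators of $Q_{x,I}$ and $Q_{x',I}$ differ by a factor of at most $e^{\epsilon_0}$. Applying the same lemma to the numerators gives
$$Q_{x,I}(O)\le e^{2\epsilon_0}Q_{x',I}(O)+\sigma/2\qquad\text{for all }O\subseteq\mathcal Y,$$
and likewise with $x$ and $x'$ exchanged. Both distributions give $\mathcal Y$ mass at most $1/2$, so
$$Q_{x,I}(\bot)-Q_{x',I}(\bot)\le\tfrac12(e^{2\epsilon_0}-1)+\tfrac\sigma2\le(e^{2\epsilon_0}-1)\,Q_{x',I}(\bot)+\tfrac\sigma2 .$$
Each candidate is therefore $(2\epsilon_0,\sigma)$-DP. The claim follows by composition over at most $2^{m_0}$ candidates.

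**Claim 4.3 (Accuracy of a round).** *Let the examples be drawn from a distribution $\mathcal D$ in the family, and let $\mathsf{Good}$ be the set of outputs with excess loss at most $\alpha$. With probability at least $1/192$, some candidate is in $\mathsf{Good}$.*

We may regard $x\sim\mathcal D^N$ as independent of $W$. By Lemma 3.4(a), the reference experiment gives $y\notin\mathsf{Good}$ with probability at most $0.11$, on average over $x$. So with probability at least $1/2$ over $x$, this probability is at most $0.22$. Fix such an $x$.

By Lemma 3.4(b) and (c),
$$\Pr[I\not\subseteq E]\le\gamma k=0.01,\qquad \Pr[|E|\ge g]\le\binom Ng\Big(\frac kN\Big)^g\le\Big(\frac{ek}g\Big)^g<0.01 .$$
Let $F^*(I,y)$ be the probability that the reference experiment produces $(I,y)$ and satisfies $I\subseteq E$ and $|E|<g$. Let $G^*=\min(F^*,G_x)$. Then $G^*$ is supported on lists of size less than $g$. By Lemma 3.4(c),
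$$\sum_{I\supseteq J}G^*(I,\mathcal Y)\le(k/N)^{|J|}\qquad\text{for every }J.\tag{6}$$
By Lemma 3.4(d), $\sum_IG^*(I,\mathsf{Good})\ge1-0.22-0.02-8\gamma\ge0.68$.

Call $I$ *useful* if $|I|<g$ and $G_x(I,\mathsf{Good})\ge(G_x(I,\mathcal Y)+t)/12$. There are at most $1/t$ lists of size less than $g$. Those that are not useful therefore contribute at most $2/12$ to $\sum_IG^*(I,\mathsf{Good})$, and the useful lists carry $G^*$-mass at least $1/2$. Normalize this mass to a distribution on useful lists. By (6), it satisfies the hypothesis of Lemma 2.6 with $\kappa=2k/N$.

Hence $W$ contains a useful list with probability at least $1/2$. By Markov's inequality, $\Pr[|W|>m_0]\le1/4$. A useful list yields a good candidate with probability at least $1/24$. Altogether, the round succeeds with probability at least $\frac12\cdot\frac14\cdot\frac1{24}$, which proves the claim.

The learner performs $\lceil192\ln(2/\beta)\rceil$ rounds on disjoint data. Except with probability $\beta/2$, some candidate is good. It then chooses among the candidates other than $\bot$ by the $\epsilon'$-DP exponential mechanism [MT07, KLN+08], scoring each by its empirical loss on a fresh private sample. (If there are no candidates, it outputs a fixed hypothesis.) The number of candidates is bounded independently of $N$. So for large $N$, a fresh sample of size $N$ suffices to come within $\xi$ of the best candidate, except with probability $\beta/2$.

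Each private example is used in only one stage, and there are $O(N)$ of them in total. The learner is thus $(\epsilon',\mathsf{negl}(n_{\sf priv}))$-semi-private. It uses at most $m_0$ public examples per round.

**Part 2.** Run the semi-private learner with a uniformly random set $W$ of $m$ out of $n$ positions as its public sample. Take $n$ large enough that its additive privacy parameter is at most $n^{-g}$. Let $1\le|J|\le g$. If $J\not\subseteq W$, apply its privacy guarantee to any $j\in J\setminus W$. Averaging over $W$ gives the inequality of Definition 2.5 with additive term
$$\Pr[J\subseteq W]+n^{-g}\le(m/n)^{|J|}+n^{-|J|}\le\big((m+1)/n\big)^{|J|}.\qquad∎$$

## 5 Lower Bounds

Say that a class $\mathcal H$ *contains $d$ independent thresholds* if for every $M$ there are points $x_{i,s}$, for $i\in[d]$ and $s\in[M]$, with the following property: for each $a\in[M+1]^d$, some $h\in\mathcal H$ satisfies $h(x_{i,s})=\mathbf 1[s\ge a_i]$ for all $i,s$.

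Every class of infinite Littlestone dimension qualifies with $d=1$ [ALMM19, Theorem 3]. Orthants in $\mathbb R^d$ qualify: let $x_{i,s}$ have coordinate $i$ equal to $s$ and all others equal to $M+1$. So do halfspaces in $\mathbb R^{2d}$, with $x_{i,s}=s\,\mathbf e_{2i-1}+\mathbf e_{2i}$.

**Theorem 5.1 (The critical $\delta$ for VC classes).** *Suppose that $\mathcal H$ contains $d$ independent thresholds, and let $\alpha,\beta\le2^{-11}$. For any finite $\epsilon$, every $(\epsilon,\delta)$-DP agnostic $(\alpha,\beta)$-learner for $\mathcal H$ on $n$ examples satisfies $\delta n=\Omega(d/\alpha)$, with an absolute implied constant.*

By Fact 2.4 and [HKLM24], $\delta n=O(\mathsf{VC}(\mathcal H)/\alpha)$ is achievable at constant confidence, so the bound is tight for orthants and halfspaces. By Fact 2.4 again, the lower bounds of [ABM19, HIY25] persist when the learner selects its public examples as in Definition 2.3.

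For general learning problems, selection can matter a great deal.

**Theorem 5.2 (Selected vs. random public examples).** *For every integer $T\ge2$ there is a learning problem with the following properties.*

1. *It has a $(0,20/n)$-DP $(\frac14,\frac1{10})$-learner on $n=10T$ examples.*
2. *Every $(\epsilon,\delta)$-semi-private $(\frac14,\frac1{10})$-learner with finite $\epsilon$ and $\delta\,n_{\sf priv}\le1/2$ has $n_{\sf pub}\ge\sqrt n/4$.*

**Proof overview.** For Theorem 5.1, we hide one threshold problem in an $O(\alpha/d)$ fraction of the data. This shrinks the sample by that factor and leaves $\delta$ unchanged. If $\delta n\ll d/\alpha$, the resulting learner has a public budget much smaller than one, and Corollary 3.6 contradicts the theorem below. For Theorem 5.2, we ask the learner to reveal two examples of the same type. Such a pair is easy to select but unlikely to occur in a small random sample.

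**Theorem 5.3 (Restatement of Theorem 1 in [ALMM19]).** *There is a constant $c_0>0$ such that every $\big(0.1,\frac{c_0}{N^2\log N}\big)$-DP $(\frac1{16},\frac1{16})$-learner on $N$ examples for realizable thresholds over $[M]$ has $N=\Omega(\log^*M)$.*

**Lemma 5.4.** *Let $c_1=2^{-9}$, let $\epsilon$ be finite, and suppose that $\delta n'\le1/100$. There are an integer $M$ and a prior $\mathcal P$ over distributions realizable by thresholds on $[M]$ such that every $(\epsilon,\delta)$-DP algorithm on $n'$ examples has expected error at least $c_1$, on average over $\mathcal P$.*

*Proof.* If $n'=0$, take $M=1$ and a uniformly random target label. Otherwise we may increase $\delta$ so that $\delta n'=1/100$. Suppose that some $(\epsilon,\delta)$-DP algorithm has expected error at most $c_1$ on every realizable distribution over $[M]$. By Markov's inequality, it is a $(\frac1{16},\frac1{32})$-learner.

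Apply Corollary 3.6 with $\eta=1/100$, $\epsilon'=0.1$ and $\delta'=c_0/(N^2\log N)$. This is possible for some $N$ depending only on $n'$ and $\epsilon$. The new failure probability is at most $\frac1{32}+\frac3{100}<\frac1{16}$, which contradicts Theorem 5.3 if $M$ is large.

Fix such an $M$. The $(\epsilon,\delta)$-DP algorithms with outputs in $\{0,1\}^{[M]}$ form a compact convex set, on which expected error is linear. Each has expected error greater than $c_1$ on some realizable distribution. By compactness, finitely many distributions suffice for this, and the minimax theorem gives $\mathcal P$. ∎

### Proof of Theorem 5.1

Let $\mathcal A$ be the learner. Put $\tau=4\alpha/c_1\le1$ and $n'=\lfloor4\tau n/(c_1d)\rfloor$. Suppose that $\delta n'\le1/100$, and take $M$ and $\mathcal P$ from Lemma 5.4.

Draw $\mathcal D_1,\dots,\mathcal D_d$ independently from $\mathcal P$, and place $\mathcal D_i$ on the points $x_{i,1},\dots,x_{i,M}$. Following [ABM19], let $\mathcal D_0$ consist of a fixed point with a uniformly random label, and set
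$$\mathcal D=\frac\tau d\sum_{i=1}^d\mathcal D_i+(1-\tau)\,\mathcal D_0 .$$
Every hypothesis has error $1/2$ on $\mathcal D_0$, and some member of $\mathcal H$ has error zero on all the other components. So the excess error of a hypothesis on $\mathcal D$ is $\tau$ times its average error on $\mathcal D_1,\dots,\mathcal D_d$. For the output of $\mathcal A$, this average has expectation at most $\alpha/\tau+\beta\le c_1/2$.

Now define an algorithm $\mathcal A'$ for thresholds, with $n'$ input examples. It picks $i\in[d]$ uniformly and draws the other $d-1$ distributions from $\mathcal P$. It then simulates $n$ draws from $\mathcal D$, using its next unused input example whenever component $i$ is called for. If it runs out of input, it outputs a fixed hypothesis. Otherwise it runs $\mathcal A$ and returns the restriction of the result to component $i$.

Each input example is used at most once, and running out does not depend on the input, so $\mathcal A'$ is $(\epsilon,\delta)$-DP. By Markov's inequality, it runs out with probability at most $(\tau n/d)/(n'+1)\le c_1/4$. When its input distribution is drawn from $\mathcal P$, its expected error is therefore at most $3c_1/4$. This contradicts Lemma 5.4. Hence $\delta n'>1/100$, which gives $\delta n>c_1^2d/(1600\,\alpha)$. ∎

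### Proof of Theorem 5.2

A distribution in the family is specified by integers $M\ge100$ and $L\ge1$, together with a *secret* $s_v\in\mathbb F_2^L$ for each *index* $v\in[T]\times[M]$. The first coordinate of an index is its *type*. An example has the form
$$\big(v,\ s_v,\ r,\ (\langle r,s_{v'}\rangle)_{v'\in[T]\times[M]}\big),$$
where $v$ and $r\in\mathbb F_2^L$ are uniform and independent.

A hypothesis names two distinct indices of the same type and guesses their secrets. Its loss on an example is $0$ if the inner products of both guesses with $r$ match the recorded bits. In all other cases, including mismatched formats, the loss is $1$. Thus a hypothesis has expected loss $0$ if both guesses are right, and at least $1/2$ otherwise. The benchmark is $0$.

For item 1, choose a uniformly random type, and output the indices and secrets of the first two examples of that type. Output a fixed hypothesis if this does not give two distinct indices. Replacing an example affects the output only if the chosen type is its old or new type, so the algorithm is $(0,2/T)$-DP. By the Chernoff bound, fewer than two examples have the chosen type with probability at most $e^{-4}$. The two indices coincide with probability at most $1/100$. The failure probability is thus below $1/10$.

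For item 2, write $m=n_{\sf pub}$ and $N=n_{\sf priv}$, and draw all secrets independently and uniformly. If the learner succeeds, at least one of three events occurs.

- Two public examples have the same type. This has probability at most $m^2/(2T)$.
- The learner guesses the secret of an index that belongs to none of its examples. Given all the examples, such a secret is uniform on an affine space of dimension at least $L-N-m$. So this has probability at most $2^{N+m+1-L}$.
- The learner names the index of a private example. If private example $j$ is replaced by a fresh draw, its original index is uniform and independent of the output. By privacy and a union bound over $j$, this event has probability at most $N\big(2e^\epsilon/(TM)+\delta\big)$.

Letting $M$ and $L$ tend to infinity gives $\frac9{10}\le\frac{m^2}{2T}+\frac12$. Hence $m\ge\sqrt{0.8\,T}\ge\sqrt n/4$. ∎
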